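\documentclass[a4paper,12pt,fleqn]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\let\eps\varepsilon
\newcommand*{\defeq}{:=}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\Ex}{\mathbb{E}}
\newcommand*{\one}{\mathbf{1}}
\newcommand*{\Fcal}{\mathcal{F}}
\newcommand*{\Kcal}{\mathcal{K}}
\newcommand*{\Ot}{\widetilde{O}}
\newcommand*{\xs}{x^*}
\newcommand*{\ys}{y^*}
\newcommand*{\xsT}{{x^*}^T}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\allowdisplaybreaks

\title{The Value of the Toss in Games Repeated Until Collision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\setlength{\parskip}{0.2em}

\begin{abstract}
In a zero-sum \emph{Repeated-Until-Collision} (RUC) game, a batter collects runs from a matrix game until she and the bowler pick the same action. Murhekar and Sharma introduced these games as a generalization of hand cricket, and solved them for players who optimize the expected score. We study matches in which each player bats $w$ times and the higher total wins, and ask whether it is better to bat first or second.

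For basic hand cricket, we show that batting first is strictly better for every $w$ and all positive run values, unless the run values are all equal. In a second common variant, the order makes no difference. For an arbitrary irreducible score matrix and an arbitrary batting schedule, we determine the value of the match up to an error of $O(1/\sqrt{w})$. The answer contains a logarithmic term: batting second is worth $\kappa\ln w+O(1)$ runs, where $\kappa$ is an explicit function of the matrix and can have either sign. Thus the toss can be worth unboundedly many runs, although it has no effect on the expected-score game.
\end{abstract}

\section{Introduction}

Many contests are played in innings. One side sets a score, the other side tries to beat it, and the winner of a coin toss chooses the order. The side that bats second knows its target and can take exactly as much risk as it needs. However, the side that defends the target knows it too. When both sides have real choices, it is not clear whom this information helps.

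\emph{Repeated-Until-Collision} (RUC) games, introduced by Murhekar and Sharma~\cite{ruc}, are a simple setting in which both sides have real choices. A zero-sum RUC game is given by a non-negative $n\times n$ matrix $A$, where $n\ge2$. In every round the \emph{batter} picks a row $i$, the \emph{bowler} simultaneously picks a column $j$, and the batter scores $A_{i,j}$ runs. Play stops after the first \emph{collision}, i.e., the first round with $i=j$. We call one such game a \emph{wicket}. For irreducible $A$, it is shown in~\cite{ruc} that the optimal expected score from $w$ wickets is $\rho w$, where $\rho$ is the Perron root of $A$. Essentially the only optimal strategies are to sample from the Perron vectors of $A$ in every round. In particular, players who optimize the expected score never look at the scoreboard, and the order of batting is irrelevant to them.

\subparagraph{Matches.}
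We consider players who want to win. A \emph{match} between Alice and Bob is a sequence of $N$ wickets, in each of which one player bats and the other bowls. Its \emph{schedule} is a vector $\eps\in\{+1,-1\}^N$, \emph{indexed from the end of the match}: $\eps_k=+1$ iff Alice bats when $k$ wickets remain, counting the current one. Alice's \emph{lead} is her score minus Bob's. Her payoff is $1$, $1/2$ or $0$ if her final lead is positive, zero or negative, respectively. Let $V(\eps,\ell)$ be the value of this zero-sum game when the initial lead is $\ell$. Let $V_w$ be the value when the initial lead is $0$, Alice bats $w$ wickets, and then Bob bats $w$ wickets.

\subparagraph{Hand cricket.}
A motivating example in~\cite{ruc} is the children's game of hand cricket, which is given there in two variants. Fix run values $0<s_1\le\dots\le s_n$. In \emph{Variant 1}, the basic game, $A_{i,j}=s_i$ for $i\ne j$ and $A_{i,i}=0$. \emph{Variant 2} has an extra action $0$ with which the batter copies the bowler's number: $A_{0,j}=s_j$ and $A_{i,0}=s_i$ for $i,j\ge1$, and $A_{0,0}=0$.

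\subparagraph{The toss.}
This paper is about the first decision that a hand cricket player makes:
\begin{quote}
\textit{Should the winner of the toss bat or bowl? How many runs is the choice worth?}
\end{quote}
The expected-score solution does not answer this. Against a Perron vector, the opponent cannot change the mean of the score, but in general he can change its variance, and he can raise it when behind and lower it when ahead. Both players therefore have reason to adapt, and the answer depends on which of them adapts more profitably.

\subsection{Our Results}

We start with hand cricket, where the first question has an exact answer for matches of every length.

\begin{theorem}\label{thm:hc}
Let $n\ge2$ and $0<s_1\le\dots\le s_n$.
\begin{enumerate}
\item In Variant 1, if a wicket of Bob's is immediately followed by one of Alice's, then swapping the two does not decrease $V(\eps,\ell)$, for any schedule $\eps$ and lead $\ell$. For every $w\ge1$, we have $V_w>1/2$ if $s_1<s_n$, and $V_w=1/2$ if $s_1=s_n$.
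\item In Variant 2, $V(\eps,\ell)$ does not depend on the order of the wickets. In particular, $V_w=1/2$ for every $w\ge1$.
\end{enumerate}
\end{theorem}

We prove this in Section~\ref{sec:hc}. The key step shows that a wicket of Variant 1 is equivalent to a one-player game controlled by the bowler, and that the same one-player game works for every target. Knowing the target can therefore only help the bowler.

In Section~\ref{sec:general}, we turn to the second question and to general matrices. We write $\circ$ for the entrywise product and $\Phi$ for the standard normal distribution function.

\begin{definition}\label{def:kappa}
Let $A$ be irreducible, with Perron root $\rho$ and left and right Perron vectors $\xs$ and $\ys$. Let $M\defeq A-\rho I$, $p\defeq\xsT\ys$, and
\[
\sigma^2\defeq\frac{\xsT(M\circ M)\ys}{p},\qquad
Q\defeq M\circ M-\sigma^2I,\qquad
\kappa\defeq\frac{\xsT Qu}{4\sigma^2p},
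\]
where $u$ is any solution of $(\rho I-A)u=Q\ys$. We call $\kappa$ the \emph{toss coefficient} of $A$.
\end{definition}

Here $\sigma^2$ is the variance of the score of one wicket under the Perron strategies~\cite[Appendix A]{ruc}. We check in Section~\ref{sec:prelims} that $\kappa$ is well defined.

\begin{theorem}\label{thm:main}
Let $A\in\R_{\ge0}^{n\times n}$ be irreducible, where $n\ge2$. There is a constant $C$, depending only on $A$, such that for all $N\ge1$, $\eps\in\{+1,-1\}^N$ and $\ell\in\R$,
\[
\left|V(\eps,\ell)-\Phi\left(\frac{1}{\sigma\sqrt N}\left(\ell+\sum_{k=1}^N\eps_k\Big(\rho+\frac{\kappa}{k}\Big)\right)\right)\right|\le\frac{C}{\sqrt N}.
\]
\end{theorem}

In words, the $k$th wicket from the end is worth $\rho+\kappa/k$ runs to its batter, up to a bounded error for the whole match. The order of the error term cannot be improved in general. Indeed, if $A$ has integer entries, then $V(\eps,\ell)$ is constant for $0<\ell<1$, while the Gaussian term varies by $\Theta(1/\sqrt N)$ on this interval when $\sum_k\eps_k=0$. Since the harmonic series diverges, the corrections $\kappa/k$ can add up to more than the error.

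\begin{corollary}\label{cor:toss}
Let $A$ be as in Theorem~\ref{thm:main}, and let $w\to\infty$.
\begin{enumerate}
\item The \emph{par score}, i.e., the supremum of the deficits from which a batter with the last $w$ wickets has value at least $1/2$, is $\rho w+\kappa\ln w+O(1)$.
\item If each player bats $w$ consecutive wickets, then the infimum of the head starts that give the first batter value at least $1/2$ is $\kappa\ln w+O(1)$, and
\[
V_w=\frac12-\frac{\kappa}{2\sigma\sqrt\pi}\cdot\frac{\ln w}{\sqrt w}+O\Big(\frac1{\sqrt w}\Big).
\]
\item If Alice bats $w-\lfloor\sqrt w\rfloor$ wickets, then Bob bats $w$, and then Alice bats her last $\lfloor\sqrt w\rfloor$, then the value from lead $0$ is $1/2+O(1/\sqrt w)$. The same holds if the players bat $w$ wickets each in alternation.
\end{enumerate}
\end{corollary}

So in a long match one should bat first if $\kappa<0$ and bowl first if $\kappa>0$. Both cases occur, as we show in Appendix~\ref{app:kappa}.

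\begin{proposition}\label{prop:sign}
\begin{enumerate}
\item In Variant 1, let $\alpha_i\defeq\xs_i\ys_i/p$ and $\bar s\defeq\sum_i\alpha_is_i$. Then
\[
\kappa=-\frac{1}{4(\rho+\bar s)}\sum_{i=1}^n\alpha_i\ys_i(s_i-\bar s)^2,
\]
which is negative unless $s_1=s_n$.
\item If $A$ is symmetric and irreducible, then $\kappa\ge0$, with equality iff $Q\ys=0$. For example, $A=\big(\begin{smallmatrix}3&2\\2&0\end{smallmatrix}\big)$ has $\kappa=49/100$.
\end{enumerate}
\end{proposition}

\subsection{Related Work}

The closest work is~\cite{ruc}, from which we take the model, the two variants of hand cricket, and the Perron solution. That paper treats a single batter and the expected-score objective. A match is a stochastic game with terminal payoffs, in the tradition of Shapley~\cite{shapley} and Everett~\cite{everett}, but with infinitely many states. One round of Variant 1 is a classical attack-and-defence game~\cite{dresher}.

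The effect of the order of play is well understood when every component game has two outcomes. Kingston~\cite{kingston} and Anderson~\cite{anderson} showed that a large class of serving rules give the same probability of winning a series. Walker, Wooders and Amir~\cite{wwa} showed that, under a monotonicity condition, it is optimal to play each point as an isolated game. A wicket has many possible scores, so these results do not apply. The advantage of batting last has been studied by numerical dynamic programming in cricket~\cite{clarke} and baseball~\cite{turocy,kira}, and Bhaskar~\cite{bhaskar} studied toss decisions empirically. We are not aware of an earlier theorem on the sign or the size of this advantage for RUC games.

Delgosha, Gohari and Akbarpour~\cite{delgosha} characterize the average payoffs that can be guaranteed with probability tending to $1$ in repeated games with incomplete information. Anselmi and Gaujal~\cite{anselmi} study a match in which only one player adapts to the score, and find its limiting value. Theorem~\ref{thm:main} concerns a finer scale, since the toss is invisible both in a law of large numbers and in a central limit theorem.

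We borrow several techniques. The matrix game $M$ is completely mixed in the sense of Kaplansky~\cite{kaplansky} (see also Raghavan~\cite{raghavan}), and the linear term in Lemma~\ref{lem:perturb} is Mills' marginal value formula~\cite{mills}. Comparing a dynamic program with a smooth subsolution is a standard method~\cite{barles}, and our subsolution contains a classical Edgeworth term. Gurel-Gurevich, Peres and Zeitouni~\cite{gpz} showed that a martingale with controlled variance can be far more concentrated than a random walk. This is why we build the error terms into the strategy, instead of summing them with an anti-concentration bound.

\section{Preliminaries}\label{sec:prelims}

\subparagraph{Notation.}
\begin{enumerate}
\item $\Delta_n$ is the set of probability vectors in $\R^n$, and $\one$ is the all-ones vector.
\item $\delta_{i,j}$ is $1$ if $i=j$ and $0$ otherwise. For a matrix $E$, let $\|E\|\defeq\max_{i,j}|E_{i,j}|$.
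\item $\phi\defeq\Phi'$ is the standard normal density.
\item $\psi(\ell)$ is $1$, $1/2$ or $0$ when $\ell$ is positive, zero or negative, respectively.
\end{enumerate}

\subparagraph{Strategies and value.}
Both players observe all past actions, and a strategy assigns a mixed action to every history. If a wicket never ends, its batter wins the match. Since scores are non-negative, it makes no difference whether the last batter stops on passing her target.

Martin~\cite{martin} proved that a two-player zero-sum game with infinitely many rounds, finite action sets, observed actions and a bounded Borel payoff has a value. Hence $V(\eps,\ell)$ exists. Exchanging the names of the players gives
\begin{equation}\label{eq:sym}
V(\eps,\ell)+V(-\eps,-\ell)=1.
\end{equation}

\subparagraph{Perron vectors.}
A non-negative matrix $A$ is \emph{irreducible} if the digraph of its positive off-diagonal entries is strongly connected. By the Perron--Frobenius theorem~\cite{meyer}, its spectral radius $\rho$ is then a simple eigenvalue, and there are unique $\xs,\ys\in\Delta_n$ with $\xsT M=0$ and $M\ys=0$. All entries of $\xs$ and $\ys$ are positive.

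Thus the kernel of $M$ is spanned by $\ys$, and its range is the orthogonal complement of $\xs$. Since $M\ne0$, we have $\sigma>0$. The definition of $\sigma$ gives
\begin{equation}\label{eq:xQy}
\xsT Q\ys=0.
\end{equation}
Hence the vector $u$ in Definition~\ref{def:kappa} exists and is unique up to multiples of $\ys$. By \eqref{eq:xQy}, these do not affect $\kappa$.

\section{The Toss in Hand Cricket}\label{sec:hc}

In this section, $A$ is the matrix of Variant 1 or Variant 2. So its diagonal is zero and all its other entries are at least $s_1>0$.

Let $\Fcal$ be the set of non-decreasing functions $f:\R\to[0,1]$ with limits $f(-\infty)=0$ and $f(\infty)=1$. For $f\in\Fcal$, consider a single wicket that starts at lead $\ell$ and pays Alice $f$ of her final lead. Let $T_+f(\ell)$ be its value when Alice bats, and $T_-f(\ell)$ its value when Bob bats. A wicket that never ends pays $1$ in the first case and $0$ in the second. With $f^\dagger(\ell)\defeq1-f(-\ell)$, we have $T_-f=(T_+f^\dagger)^\dagger$ and $\psi^\dagger=\psi$. Both operators are monotone in $f$.

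\begin{lemma}\label{lem:verify}
Let $f,F\in\Fcal$. Suppose that for every $\ell$, the matrix game $G^\ell$ given by
\[
G^\ell_{i,j}\defeq(1-\delta_{i,j})\big(F(\ell+A_{i,j})-f(\ell)\big)
\]
has value $F(\ell)-f(\ell)$. Then $T_+f=F$, and both players have optimal strategies.
\end{lemma}
\begin{proof}
Consider the process that equals $F$ of the current lead before the collision, and $f$ of the final lead after it. It is bounded. It converges to the payoff, because the lead tends to $\infty$ if there is no collision. If Alice plays optimally in $G^\ell$ whenever the lead is $\ell$, the process is a submartingale. If Bob does so, it is a supermartingale.
\end{proof}

We will see that in both variants such an $F$ exists for every $f\in\Fcal$. Concatenating optimal strategies for the individual wickets then gives
\begin{equation}\label{eq:compose}
V(\eps,\cdot)=T_{\eps_N}T_{\eps_{N-1}}\cdots T_{\eps_1}\psi.
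\end{equation}

\subsection{Variant 1 as a One-Player Game}

Suppose that the bowler announces a mixed action $y\in\Delta_n$, and that the batter, ignoring the scoreboard, replies with $x_i=(1-y_i)/(n-1)$. The round then has outcome $i$ (worth $s_i$ runs) or outcome `out' with probabilities
\[
P_i(y)\defeq\frac{(1-y_i)^2}{n-1},\qquad P_{\mathrm{out}}(y)\defeq\frac{1-\sum_iy_i^2}{n-1}\le\frac1n.
\]
We call the resulting one-player game the \emph{solitaire}. A \emph{policy} chooses $y$ in each round as a function of the past outcomes. Let $\Kcal$ be the set of laws of the total score before the first out, over all policies under which an out occurs almost surely.

\begin{lemma}\label{lem:solitaire}
In Variant 1, for every $f\in\Fcal$, we have $T_+f,T_-f\in\Fcal$ and
\begin{equation}\label{eq:infsup}
T_+f(\ell)=\inf_{\mu\in\Kcal}\int f(\ell+t)\,\mu(dt),\qquad
T_-f(\ell)=\sup_{\mu\in\Kcal}\int f(\ell-t)\,\mu(dt).
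\end{equation}
Moreover, let $v\defeq T_+f(\ell)-f(\ell)$ and $g_i\defeq T_+f(\ell+s_i)-f(\ell)$. Then
\begin{equation}\label{eq:bellman}
v=\min_{y\in\Delta_n}\sum_{i=1}^nP_i(y)g_i,
\end{equation}
and every minimizer $y$ satisfies $g_i(1-y_i)=v$ for all $i$.
\end{lemma}
\begin{proof}
Let $F(\ell)$ be the infimum in \eqref{eq:infsup}. Then $F$ is non-decreasing and $f\le F\le1$. Using any one $\mu\in\Kcal$ and dominated convergence, we get $F(-\infty)=0$. So $F\in\Fcal$. Define $v$ and $g_i$ with $F$ in place of $T_+f$, and note that $g_i\ge v\ge0$. The continuations of a policy after different first outcomes can be chosen separately, so conditioning on the first outcome gives \eqref{eq:bellman}.

Let $y$ be a minimizer, $h_i\defeq g_i(1-y_i)$, and $x_i\defeq(1-y_i)/(n-1)$. Then $x\in\Delta_n$ and $v=\sum_ix_ih_i$. We claim that $h_i\ge v$ for all $i$. If $y_i=0$, then $h_i=g_i\ge v$. If $y_i>0$, then moving mass from $y_i$ to $y_j$ changes the objective at rate $2(h_i-h_j)/(n-1)$. So $h_i=\max_jh_j\ge v$, and the claim holds. Since $v$ is an average of the $h_i$, we get $h_i=v$ whenever $x_i>0$. If $x_i=0$, then $0=h_i\ge v\ge0$. Hence $h_i=v$ for all $i$.

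The game in Lemma~\ref{lem:verify} is $G^\ell_{i,j}=(1-\delta_{i,j})g_i$. Against $y$, row $i$ earns $h_i=v$. Against any $y'\in\Delta_n$, the mixed row $(\one-y')/(n-1)$ earns $\sum_iP_i(y')g_i\ge v$. So $G^\ell$ has value $v$, and $T_+f=F$. The statements about $T_-$ follow by applying this to $f^\dagger$.
\end{proof}

We call a minimizer in \eqref{eq:bellman} a \emph{best move for $(f,\ell)$}. The set $\Kcal$ does not depend on $f$, and this yields an exchange inequality.

\begin{lemma}\label{lem:exchange}
In Variant 1, $T_+T_-f\ge T_-T_+f$ for every $f\in\Fcal$.
\end{lemma}
\begin{proof}
For any $\mu,\nu\in\Kcal$, \eqref{eq:infsup} and Fubini's theorem give
\[
\int T_-f(\ell+t)\,\mu(dt)\ge\iint f(\ell+t-t')\,\nu(dt')\,\mu(dt)\ge\int T_+f(\ell-t')\,\nu(dt').
\]
Take the infimum over $\mu$ and the supremum over $\nu$.
\end{proof}

\subsection{Batting First Is Strictly Better in Variant 1}

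For strictness, we show that no single policy is best against all the targets that can arise. We need two simple facts first.

\begin{lemma}\label{lem:positive}
In Variant 1, if $f\in\Fcal$ and $f(\ell)<1$, then $f(\ell)<T_+f(\ell)<1$.
\end{lemma}
\begin{proof}
Choose an integer $m$ with $f(\ell+ms_1)>f(\ell)$. Every policy scores at least $ms_1$ with probability at least $(1-1/n)^m$, which gives the first inequality. The policy that always uses the uniform vector scores $0$ with probability $1/n$, which gives the second.
\end{proof}

\begin{lemma}\label{lem:policy}
In Variant 1, let $f\in\Fcal$, $\ell\in\R$ and $w\ge1$. Run the solitaire under any policy until the $w$th out, and let $Z\in[0,\infty]$ be the total score. Then $\Ex f(\ell+Z)\ge T_+^wf(\ell)$.

Equality holds if the policy uses a best move for $(T_+^{k-1}f,\ell+t)$ whenever $k$ outs remain and the score is $t$. Conversely, equality implies that the first move is a best move for $(T_+^{w-1}f,\ell)$.
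\end{lemma}
\begin{proof}
Evaluate $T_+^kf(\ell+t)$ along the play, and stop when $k=0$. By \eqref{eq:bellman}, this is a bounded submartingale, whose expected increment is zero exactly when a best move is used. It converges to $f(\ell+Z)$, since on an infinite play $t\to\infty$ and each $T_+^kf$ lies in $\Fcal$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hc}, part 1]
The statement about swaps follows from \eqref{eq:compose}, Lemma~\ref{lem:exchange}, and the monotonicity of $T_+$ and $T_-$.

If $s_1=s_n$, then the $g_i$ in \eqref{eq:bellman} are all equal, so the uniform vector is always a best move. By Lemma~\ref{lem:policy}, $T_+$ and $T_-$ are then convolutions with fixed laws. So they commute, and $V_w=1/2$ by \eqref{eq:sym}.

Now let $s_1<s_n$. Let $f\defeq T_-^w\psi$, so that
\[
V_w=T_+^wf(0),\qquad f(t)=1-T_+^w\psi(-t).
\]
Let $\Pi$ be a policy that uses a best move for $(T_+^{k-1}f,t)$ whenever $k$ outs remain and the score is $t$. Let $Z$ and $Z'$ be the total scores of two independent runs of $\Pi$ with $w$ outs. By Lemma~\ref{lem:policy}, $V_w=\Ex f(Z)$, and
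\begin{equation}\label{eq:copy}
T_+^w\psi(-t)\le\Ex\,\psi(Z'-t)\qquad\text{for all }t\in\R.
\end{equation}
Therefore
\[
1-V_w=\Ex\big[T_+^w\psi(-Z);\,Z<\infty\big]\le\Pr(Z'>Z)+\tfrac12\Pr(Z'=Z<\infty)\le\tfrac12.
\]
Suppose that $V_w=1/2$. Then \eqref{eq:copy} is an equality for every finite $t$ with $\Pr(Z=t)>0$.

We show that $t=0$ and $t=s_1$ are two such values. By Lemma~\ref{lem:positive}, $T_+^w\psi>0$ everywhere, so $f<1$ everywhere. The same lemma now gives $T_+^{k-1}f<T_+^kf<1$ everywhere, for all $k\ge1$. So $v>0$ in every instance of \eqref{eq:bellman} used by $\Pi$, and by Lemma~\ref{lem:solitaire} every move $y$ of $\Pi$ has $y_i<1$ for all $i$. Hence every outcome has positive probability in every round. In particular, $\Pr(Z=0)>0$ and $\Pr(Z=s_1)>0$.

Let $y$ be the first move of $\Pi$. By Lemmas~\ref{lem:policy} and~\ref{lem:solitaire}, for each $t\in\{0,s_1\}$ the number
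\[
\big(T_+^w\psi(s_i-t)-T_+^{w-1}\psi(-t)\big)(1-y_i)
\]
does not depend on $i$. For every $k\ge0$, we have $T_+^k\psi(\ell)=1$ when $\ell>0$, and $T_+^k\psi(0)<1$ by Lemma~\ref{lem:positive}. So the case $t=0$ shows that $y$ is uniform. The case $t=s_1$, with $i=1$ and $i=n$, then gives $T_+^w\psi(0)=T_+^w\psi(s_n-s_1)=1$. This is a contradiction, so $V_w>1/2$.
\end{proof}

\subsection{The Order Is Irrelevant in Variant 2}

With the extra action, the batter can fix the law of her score by herself.

\begin{proof}[Proof of Theorem~\ref{thm:hc}, part 2]
Let $\mu$ be the law of the total score before the first out, when the rounds are independent and the $n+1$ outcomes $s_1,\dots,s_n,\text{out}$ are equally likely. For $f\in\Fcal$, let $F(\ell)\defeq\int f(\ell+t)\,\mu(dt)$. Then $F\in\Fcal$. Fix $\ell$, and let $v\defeq F(\ell)-f(\ell)$ and $g_i\defeq F(\ell+s_i)-f(\ell)$. Then $g_i\ge v\ge0$ and $\sum_ig_i=(n+1)v$.

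We claim that $G^\ell$ has value $v$. This is clear if $v=0$, so let $v>0$. Every column of $G^\ell$ sums to $\sum_ig_i$, so the uniform mixed row earns $v$. For the bowler, let $y_i\defeq1-v/g_i\ge0$ for $i\ge1$. By the Cauchy--Schwarz inequality,
\[
\sum_{i=1}^ny_i=n-\frac{1}{n+1}\Big(\sum_ig_i\Big)\Big(\sum_i\frac1{g_i}\Big)\le n-\frac{n^2}{n+1}<1.
\]
Give the remaining probability to action $0$. Then row $i\ge1$ earns $g_i(1-y_i)=v$, and row $0$ earns $\sum_{j\ge1}g_jy_j=(n+1)v-nv=v$. This proves the claim.

By Lemma~\ref{lem:verify}, $T_+f=F$. So $T_+$ and $T_-$ are convolutions with fixed laws, and they commute. The result follows from \eqref{eq:compose} and \eqref{eq:sym}.
\end{proof}

\section{The Toss in General RUC Games}\label{sec:general}

In this section, we prove Theorem~\ref{thm:main}. Multiplying $A$ by a positive constant multiplies $\rho$, $\sigma$ and $\kappa$ by that constant, so we assume that $\sigma=1$. All constants depend only on $A$, and all asymptotic notation is uniform over schedules and over the stated range of the other variables. The notation $\Ot$ hides a constant power of $\ln k$.

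The following heuristic explains the logarithm, and is not used in the proof. Suppose that $k$ wickets remain and the batter is $z$ runs ahead of expectation, so that she wins with probability about $\Phi(z/\sqrt k)$. Up to scaling, the next round is then approximately the matrix game $M-\frac{z}{2k}Q$. By \eqref{eq:xQy} the value of this game has no linear term in $z/k$, and its quadratic term is $p\kappa z^2/k^2$. In a close match $z^2$ is about $k$ on average, and a wicket lasts about $1/p$ rounds. So the wicket is worth about $\kappa/k$ extra runs.

For the proof, we construct a potential function and a strategy for Alice under which the positive part of the potential is a submartingale.

\subsection{Perturbing the Perron Strategies}

\begin{lemma}\label{lem:perturb}
There are $\eta>0$ and a quadratic form $q$ on $\R^{n\times n}$, with $q(Q)=4p\kappa$, such that the following holds. If $\|E\|\le\eta$, then there exist $\lambda\in\R$ and $x,y\in\Delta_n$ with $x\ge\xs/2$, $y\ge\ys/2$, and
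\[
x^T(M+E)=\lambda\one^T,\qquad(M+E)y=\lambda\one,\qquad
\lambda=\xsT E\ys+q(E)+O(\|E\|^3).
\]
\end{lemma}
\begin{proof}
Consider the linear system $(M+E)y=\lambda\one$, $\one^Ty=1$ in the unknowns $(y,\lambda)$. It is non-singular at $E=0$. Indeed, if $My=\lambda\one$ and $\one^Ty=0$, then multiplying by $\xsT$ gives $\lambda=0$, so $y$ is a multiple of $\ys$, so $y=0$. Hence for small $E$ the system has a unique solution, which is analytic in $E$ and equals $(\ys,0)$ at $E=0$. The same holds for the transposed system, whose solution $(x,\lambda')$ satisfies $\lambda'=x^T(M+E)y=\lambda$. The lower bounds on $x$ and $y$ follow by continuity.

Write $y=\ys+u(E)+O(\|E\|^2)$, where $u(E)$ is linear in $E$. Then
\[
\lambda=\xsT(M+E)y=\xsT E\ys+\xsT E\,u(E)+O(\|E\|^3).
\]
Let $q(E)\defeq\xsT E\,u(E)$. The linear terms of the system give $Mu(E)+E\ys=(\xsT E\ys)\one$. By \eqref{eq:xQy}, we get $(\rho I-A)u(Q)=Q\ys$, so $q(Q)=4p\kappa$.
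\end{proof}

Let $\beta>0$ be the smallest entry of $\xs$ and $\ys$. Call a mixed action \emph{safe} if all its entries are at least $\beta/2$. If Alice uses a safe action, then a collision has probability at least $\beta/2$, whatever Bob does. Alice's \emph{Perron action} is $\xs$ when she bats and $\ys$ when she bowls.

\subsection{The Potential Function}

Fix a schedule, and let $S_k\defeq\sum_{j\le k}\eps_j$ and $H_k\defeq\sum_{j\le k}\eps_j/j$. When $k$ wickets remain and Alice's lead is $\ell$, define her \emph{surplus} as
\[
z\defeq\ell+\rho S_k+\kappa H_k-L,
\]
where $L$ is a constant to be chosen at the end. We always write $\xi\defeq z/\sqrt k$. If the batter plays $i$ and the bowler plays $j$, then the state $(k,z)$ moves to $(k-\delta_{i,j},z+d_{i,j})$, where
\begin{equation}\label{eq:step}
d_{i,j}\defeq\eps_k\Big(M_{i,j}-\frac{\kappa}{k}\delta_{i,j}\Big).
\end{equation}

Define a matrix $R$, constants $\gamma$ and $K$, and a function $r$ by
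\[
R_{i,j}\defeq\frac{M_{i,j}^3}{6}-\frac{\delta_{i,j}M_{i,j}}{2},\quad
\gamma\defeq\kappa+\frac{\xsT R\ys}{p},\quad
K\defeq\frac{16}{\phi(\sqrt{31})},\quad
r(\xi)\defeq\frac1{1+\xi^2}.
\]
For real $t\ge1$, let $U(t,z)\defeq\Phi(z/\sqrt t)$ and $B(t,z)\defeq t^{-3/4}(K\phi-r)(z/\sqrt t)$. Subscripts $t$ and $z$ denote partial derivatives, which are evaluated at $(k,z)$ unless stated otherwise.

\begin{definition}[potential]
For $k\ge1$, let $W_k(z)\defeq U(k,z)+\gamma S_kU_{zzz}(k,z)+B(k,z)$. For $k\ge2$, the \emph{increment matrix} $D$ at the state $(k,z)$ is given by
\[
D_{i,j}\defeq W_{k-\delta_{i,j}}(z+d_{i,j})-W_k(z).
\]
\end{definition}

The second term of $W_k$ is the Edgeworth correction. The third term supplies a positive drift that absorbs the errors. The next three lemmas are calculus, and we prove them in Appendix~\ref{app:potential}.

\begin{lemma}\label{lem:barrier}
For all $k\ge1$ and $z\in\R$, we have $\frac12B_{zz}-B_t\ge\frac18k^{-7/4}r(\xi)$.
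\end{lemma}

\begin{lemma}\label{lem:shape}
For all sufficiently large $k$:
\begin{enumerate}
\item If $\xi\le-\ln k$, then $W_k(z)\le0$.
\item For all $z$, we have $W_k(z)\le1-\frac12k^{-3/4}r(\xi)$.
\item If $|\xi|\le\ln k$ and $W_k(z)>0$, then $W_k'(z)>0$ and $\phi(\xi)+k^{-3/4}=\Ot\big(\sqrt k\,W_k'(z)\big)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:expand}
As $k\to\infty$, the increment matrix has the following expansions.
\begin{enumerate}
\item For all $z$, we have $D=\eps_kW_k'(z)M+\frac12U_{zz}Q+E'$, where
\begin{align*}
E'={}&\tfrac12\big(W_k''(z)-U_{zz}\big)Q+\eps_kU_{zzz}(R-\gamma I)-\eps_k\frac{\kappa}{k}U_zI\\
&+\big(\tfrac12B_{zz}-B_t\big)I+O(k^{-2}).
\end{align*}
\item If $\xi\ge\ln k$, then $D=cM+k^{-7/4}r(\xi)\big(\frac14I+o(1)\big)$ for some scalar $c$, which may depend on the state.
\end{enumerate}
\end{lemma}

\subsection{Playing One Round}

The following lemma is the heart of the proof. The value of $\kappa$ is exactly what makes the terms of order $k^{-3/2}$ cancel.

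\begin{lemma}\label{lem:round}
For all sufficiently large $k$ and all $z$ with $W_k(z)>0$, Alice has a safe mixed action under which the expected entry of $D$ is non-negative against every action of Bob.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:shape}, $\xi>-\ln k$. If $\xi\ge\ln k$, Alice uses her Perron action. Against every action of Bob, the expected entry of $M$ is then $0$, and the expected entry of $I$ is at least $\beta$. So the claim follows from part 2 of Lemma~\ref{lem:expand}.

Now let $|\xi|\le\ln k$. Let $a\defeq W_k'(z)$, $\omega\defeq\phi(\xi)+k^{-3/4}$, and $E\defeq\frac12U_{zz}Q+E'$. By Lemma~\ref{lem:shape},
\begin{equation}\label{eq:a}
a>0,\qquad\omega/a=\Ot(k^{1/2}).
\end{equation}
In this range, $\partial_z^mU=\Ot(k^{-m/2}\phi(\xi))$ for each fixed $m\ge1$. Also $|S_k|\le k$, $B_z=O(k^{-5/4})$, and $B_{zz},B_t=O(k^{-7/4})$. Hence $\|E'\|=\Ot(k^{-3/2}\phi(\xi)+k^{-7/4})$, and so
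\begin{equation}\label{eq:sizes}
\|E'\|=\Ot(k^{-3/2}),\qquad|U_{zz}|+\|E\|=\Ot(\omega/k),\qquad a-U_z=\Ot(k^{-1}).
\end{equation}
In particular, $\|E\|/a=\Ot(k^{-1/2})$, which is at most $\eta$ for large $k$.

We have $D=\eps_ka\,(M+\eps_kE/a)$. Apply Lemma~\ref{lem:perturb} to $\eps_kE/a$, and let Alice use the resulting $x$ if she bats and $y$ if she bowls. This action is safe. Against every action of Bob, the expected entry of $D$ is
\begin{equation}\label{eq:gain}
\xsT E\ys+\eps_k\frac{q(E)}{a}+O\Big(\frac{\|E\|^3}{a^2}\Big).
\end{equation}
The last term is $\Ot(k^{-2})$ by \eqref{eq:a} and \eqref{eq:sizes}.

For the first term, we use \eqref{eq:xQy}, the equality $\xsT(R-\gamma I)\ys=-p\kappa$, and the identity
\[
U_{zzz}+\frac{U_z}{k}=k^{-3/2}\xi^2\phi(\xi)=\frac{U_{zz}^2}{U_z}.
\]
They give
\begin{equation}\label{eq:first}
\xsT E\ys=-\eps_kp\kappa\frac{U_{zz}^2}{U_z}+p\big(\tfrac12B_{zz}-B_t\big)+O(k^{-2}).
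\end{equation}

For the second term, note that $q(\frac12U_{zz}Q)=p\kappa U_{zz}^2$. Since $q$ is a quadratic form, \eqref{eq:sizes} gives $q(E)=p\kappa U_{zz}^2+\Ot(k^{-5/2}\omega)$. Moreover,
\[
\left|\frac{U_{zz}^2}{a}-\frac{U_{zz}^2}{U_z}\right|=\frac{U_{zz}^2}{U_z}\cdot\frac{|a-U_z|}{a}=\Ot(k^{-5/2}\omega/a).
\]
By \eqref{eq:a}, it follows that
\begin{equation}\label{eq:second}
\frac{q(E)}{a}=p\kappa\frac{U_{zz}^2}{U_z}+\Ot(k^{-2}).
\end{equation}
Substitute \eqref{eq:first} and \eqref{eq:second} into \eqref{eq:gain}. The terms containing $\kappa$ cancel. By Lemma~\ref{lem:barrier}, what remains is at least
\[
\frac{p\,k^{-7/4}}{8(1+\ln^2k)}-\Ot(k^{-2}),
\]
which is positive for large $k$.
\end{proof}

\subsection{The Value of a Match}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $k_0\ge2$ such that Lemmas~\ref{lem:shape} and~\ref{lem:round} hold for all $k\ge k_0$. It depends neither on the schedule nor on $L$. By enlarging $C$, we may assume that $N>k_0$.

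Alice plays as follows. If $k>k_0$ and $W_k(z)>0$, she uses the action from Lemma~\ref{lem:round}. Otherwise, she uses her Perron action. Fix any strategy for Bob. All of Alice's actions are safe, so the match ends almost surely.

Until $k$ first reaches $k_0$, the process $\max(W_k(z),0)$ lies in $[0,1]$ and is a submartingale. This follows from Lemma~\ref{lem:round} in rounds where $W_k(z)>0$, and is trivial in the other rounds.

We now choose $L$ so that from any state $(k_0,z)$, Alice wins with probability at least $W_{k_0}(z)$. Each remaining round is a collision with conditional probability at least $\beta$. So the number of remaining rounds has a bounded third moment, and so does the total change in the lead. By Markov's inequality, there is a constant $C_1$ such that from a lead $\ell'>0$, Alice wins with probability at least $1-C_1/{\ell'}^3$.

We may assume that $W_{k_0}(z)>0$, so $z>-\sqrt{k_0}\ln k_0$ by Lemma~\ref{lem:shape}. The lead is $\ell'=z+L-\rho S_{k_0}-\kappa H_{k_0}$, and $|S_{k_0}|,|H_{k_0}|\le k_0$. So for a large enough constant $L\ge\max(2\sqrt{k_0},4C_1)$, we have $\ell'\ge|z|+L/2$. Then, by part 2 of Lemma~\ref{lem:shape},
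\[
\frac{C_1}{{\ell'}^3}\le\frac{2C_1}{L(k_0+z^2)}\le\frac{k_0^{1/4}}{2(k_0+z^2)}\le1-W_{k_0}(z),
\]
as required.

By optional stopping, Alice wins the match with probability at least $W_N(z)$, where $z$ is her initial surplus. We have $W_N(z)=\Phi(z/\sqrt N)+O(N^{-1/2})$ uniformly in $z$, and $\Phi$ is Lipschitz. Hence
\[
V(\eps,\ell)\ge\Phi\left(\frac{\ell+\rho S_N+\kappa H_N}{\sqrt N}\right)-\frac{C}{\sqrt N}.
\]
Applying this bound to $(-\eps,-\ell)$ and using \eqref{eq:sym} gives the matching upper bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:toss}]
Here $\sigma$ is arbitrary again. By Theorem~\ref{thm:main}, there is a constant $C'$ such that for large $N$, we have $V(\eps,\ell)>1/2$ if $\ell+\rho S_N+\kappa H_N\ge C'$, and $V(\eps,\ell)<1/2$ if $\ell+\rho S_N+\kappa H_N\le-C'$. Moreover, since $|H_N|\le1+\ln N$, every schedule with $S_N=0$ satisfies
\[
V(\eps,0)=\frac12+\frac{\kappa H_N}{\sigma\sqrt{2\pi N}}+O(N^{-1/2}).
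\]
It remains to compute $S_N$ and $H_N$. In part 1, $S_N=N=w$ and $H_N=\ln w+O(1)$. In the other parts, $N=2w$ and $S_N=0$. In part 2, $H_N=-\ln w+O(1)$. In part 3, with $m=\lfloor\sqrt w\rfloor$,
\[
H_N=\sum_{k=1}^{m}\frac1k-\sum_{k=m+1}^{m+w}\frac1k+\sum_{k=m+w+1}^{2w}\frac1k=2\ln m-\ln w+O(1)=O(1).
\]
For an alternating schedule, $|H_N|\le1$.
\end{proof}

\section{Discussion}

We studied zero-sum RUC games in which the players want to win a match, and found that the order of batting can then matter. In Variant 1 of hand cricket with unequal run values, one should always bat first, and the single extra action of Variant 2 removes this advantage entirely. For every irreducible matrix, one number $\kappa$ gives the worth of every schedule up to $O(1)$ runs. This number can be small. For Variant 1 with the run values $1,\dots,6$, we have $\rho\approx16.78$ and $\kappa\approx-0.0047$.

Some questions remain. We did not optimize the constant in Theorem~\ref{thm:main}, and outside hand cricket our results decide the toss only when $\kappa\ne0$ and the match is long enough. It would be interesting to characterize the matrices that satisfy the exchange inequality of Lemma~\ref{lem:exchange}, or its reverse. We also do not know when the $O(1)$ term in the par score converges.

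\appendix

\section{The Sign of the Toss Coefficient}\label{app:kappa}

\begin{proof}[Proof of Proposition~\ref{prop:sign}]
\emph{Part 1.} Write $y\defeq\ys$ and $x\defeq\one-y$. The equation $Ay=\rho y$ says that $s_ix_i=\rho y_i$, or equivalently $(\rho+s_i)x_i=\rho$. Then $(x^TA)_j=\rho\sum_{i\ne j}y_i=\rho x_j$, so $x$ is a multiple of $\xs$, as in~\cite[Appendix B]{ruc}. Rescaling $\xs$ does not change $\sigma$, $\kappa$ or $\alpha_i$, so we use $x$ in its place and set $p=x^Ty$.

We have $M\circ M=A\circ A+\rho^2I$ and $((A\circ A)y)_i=s_i^2x_i=\rho s_iy_i$. Hence
\[
\sigma^2=\rho(\rho+\bar s),\qquad Q=A\circ A-\rho\bar sI,\qquad(Qy)_i=\rho y_i(s_i-\bar s).
\]
Let $u_i\defeq x_iy_i(s_i-\bar s)=p\alpha_i(s_i-\bar s)$. Then $\sum_iu_i=0$, so
\[
((\rho I-A)u)_i=(\rho+s_i)u_i=(Qy)_i,\qquad(Qu)_i=-(s_i^2+\rho\bar s)u_i.
\]
Since $x_i(s_i^2+\rho\bar s)=\rho\bar s+\rho y_i(s_i-\bar s)$, we get
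\[
x^TQu=-\rho\sum_iy_i(s_i-\bar s)u_i=-\rho p\sum_i\alpha_iy_i(s_i-\bar s)^2.
\]
Dividing by $4\sigma^2p$ gives the formula.

\emph{Part 2.} If $A$ is symmetric, then $\xs=\ys$, $Q$ is symmetric, and $\rho I-A$ is positive semidefinite. Hence $\xsT Qu=(Q\ys)^Tu=u^T(\rho I-A)u\ge0$. Equality holds iff $(\rho I-A)u=0$, i.e., iff $Q\ys=0$.

In the example, $\rho=4$, $\ys=(2/3,1/3)$, $p=5/9$, $\sigma^2=36/5$ and $Q\ys=(-14/5,28/5)$. We can take $u=(-14/5,0)$, which gives $\kappa=(14/5)^2/16=49/100$.
\end{proof}

\section{Details of the Potential Function}\label{app:potential}

We keep the conventions of Section~\ref{sec:general}. In particular, $\sigma=1$, so $Q_{i,j}=M_{i,j}^2-\delta_{i,j}$.

\subsection{Shape of the Potential}

\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
For a function $b$ of $\xi$, let $\mathcal Lb\defeq\frac34b+\frac12\xi b'+\frac12b''$. Then $\frac12B_{zz}-B_t=k^{-7/4}\mathcal L(K\phi-r)$. We have $\mathcal L\phi=\phi/4$. Since $\xi r'=2r^2-2r$ and $r''=6r^2-8r^3$, we have $\mathcal Lr=-r/4+4r^2-4r^3$. Hence
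\[
\mathcal L(K\phi-r)\ge K\phi/4+r/4-4r^2.
\]
If $\xi^2\ge31$, then $4r^2\le r/8$. Otherwise, $K\phi/4\ge4\ge4r^2$.
\end{proof}

For the remaining proofs, write
\[
W_k(z)=\Phi(\xi)-k^{-3/4}r(\xi)+J_k(\xi),\qquad J_k\defeq\gamma S_kk^{-3/2}\phi''+Kk^{-3/4}\phi.
\]
Since $|S_k|\le k$, for all $\xi$ we have
\begin{equation}\label{eq:J}
|J_k(\xi)|+|J_k'(\xi)|=O\big(k^{-1/2}(1+|\xi|)^3\phi(\xi)\big),
\end{equation}
and therefore
\begin{equation}\label{eq:gauss}
\Phi(-|\xi|)+|J_k(\xi)|=O(e^{-\xi^2/4}).
\end{equation}
Also, for large $k$,
\begin{equation}\label{eq:tail}
e^{-\xi^2/8}\le k^{-2}r(\xi)\qquad\text{whenever }|\xi|\ge\ln k.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
Part 1, and part 2 for $|\xi|\ge\ln k$, follow from \eqref{eq:gauss} and \eqref{eq:tail}. Now let $|\xi|\le\ln k$. The standard bound $1-\Phi(\xi)=\Omega(\phi(\xi)/(1+|\xi|))$ and \eqref{eq:J} show that $\Phi(\xi)+J_k(\xi)\le1$ for large $k$. This completes part 2.

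For part 3, \eqref{eq:J} gives
\[
\sqrt k\,W_k'(z)=(1+o(1))\phi(\xi)+2k^{-3/4}\xi\,r(\xi)^2.
\]
If $|\xi|\le2$, this is at least $\phi(2)/2$ for large $k$. If $2\le\xi\le\ln k$, it is at least $\phi(\xi)/2+k^{-3/4}/(1+\ln^2k)^2$. The claim follows in both cases.

Finally, let $-\ln k\le\xi\le-2$. Then $\Phi(\xi)\le\phi(\xi)/|\xi|\le\phi(\xi)/2$. So $W_k(z)>0$ implies
\[
k^{-3/4}r(\xi)\le\big(\tfrac12+o(1)\big)\phi(\xi).
\]
Since $2|\xi|r(\xi)\le1$, for large $k$ this gives $\sqrt k\,W_k'(z)\ge\phi(\xi)/3$. It also gives $k^{-3/4}\le(1+\ln^2k)\phi(\xi)$, and the claim follows.
\end{proof}

\subsection{Increments of the Potential}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
Fix $i$ and $j$, and write $\delta\defeq\delta_{i,j}$ and $d\defeq d_{i,j}$. For a function $X(t,z)$, let $\Delta X\defeq X(k-\delta,z+d)-X(k,z)$. By \eqref{eq:step}, $d=\eps_kM_{i,j}+O(1/k)$, so $d$ is bounded.

\emph{Part 1.} For fixed $m,m'\ge0$, uniformly over $t\in[k-1,k]$ and $z\in\R$,
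\[
\partial_t^{m}\partial_z^{m'}U=O(k^{-m-m'/2}),\qquad\partial_t^m\partial_z^{m'}B=O(k^{-3/4-m-m'/2}).
\]
Also $U_t=\frac12U_{zz}$. Taylor's theorem and \eqref{eq:step} give
\begin{align*}
\Delta U&=dU_z+\tfrac12d^2U_{zz}+\tfrac16d^3U_{zzz}-\delta U_t-\delta dU_{tz}+O(k^{-2})\\
&=\eps_kU_zM_{i,j}-\eps_k\frac\kappa kU_z\delta+\tfrac12U_{zz}Q_{i,j}+\eps_kU_{zzz}R_{i,j}+O(k^{-2}),\\
\Delta U_{zzz}&=\eps_k(\partial_z^4U)M_{i,j}+\tfrac12(\partial_z^5U)Q_{i,j}+O(k^{-3}),\\
\Delta B&=\eps_kB_zM_{i,j}+\tfrac12B_{zz}Q_{i,j}+\big(\tfrac12B_{zz}-B_t\big)\delta+O(k^{-9/4}).
\end{align*}
Since $S_{k-\delta}=S_k-\eps_k\delta$ and $\Delta U_{zzz}=O(k^{-2})$,
\[
D_{i,j}=\Delta U+\gamma S_k\,\Delta U_{zzz}-\eps_k\gamma\delta U_{zzz}+\Delta B+O(k^{-2}).
\]
Substitute the three expansions and use $|S_k|\le k$. The coefficients of $M_{i,j}$ add up to $\eps_kW_k'(z)$, and those of $Q_{i,j}$ add up to $\frac12W_k''(z)$. The other terms are as stated.

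\emph{Part 2.} Let $Y(t,z)\defeq t^{-3/4}r(z/\sqrt t)=t^{1/4}/(t+z^2)$ and $\theta\defeq k^{-7/4}r(\xi)$. For large $k$, the next state satisfies $(z+d)/\sqrt{k-\delta}\ge\xi-1\ge\xi/\sqrt2$. So by \eqref{eq:gauss} and \eqref{eq:tail}, the potential is $1-Y+o(\theta)$ at both the current state and the next one. Hence $D_{i,j}=-\Delta Y+o(\theta)$.

Since $r(\xi)\le1/\ln^2k$, at $(k,z)$ we have
\[
Y_t=k^{-7/4}\big(\tfrac14r-r^2\big)=\big(\tfrac14+o(1)\big)\theta,\qquad Y_z/k=-2k^{-9/4}\xi r^2=o(\theta).
\]
On the segment from $(k,z)$ to $(k-\delta,z+d)$, the value of $r$ changes by at most a constant factor. So on this segment, $Y_{zz}=O(\theta\,r(\xi))$, $Y_{tz}=O(\theta k^{-1/2})$ and $Y_{tt}=O(\theta/k)$, all of which are $o(\theta)$. Taylor's theorem now gives $D_{i,j}=-\eps_kY_zM_{i,j}+\theta\delta/4+o(\theta)$.
\end{proof}

\end{document}
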